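# Optimal Rates for Every Task in Continual Linear Regression via Decreasing Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a continual learner retains each individual task. In realizable linear regression under random orderings, the loss averaged over $k$ seen tasks is known to be $O(1/k)$, with increasing regularization or with none. We show that in both cases the worst-case expected loss on the task seen at time $t<k$ is $\Theta(1/t)$. In particular, the loss on the first task never vanishes. More generally, we bound this *forgetting curve* from below for every regularization schedule, and match the bound for a broad class of schedules. The best rate that fixed or increasing regularization can guarantee for all tasks is $\Theta(k^{-2/3})$, even if the strength adapts to the data. In contrast, the *decreasing* schedule $\lambda_t\propto k/t$, a linear warm-up, attains the optimal $O(1/k)$ rate at every position. We determine the optimal rate for every warm-up length, and show that $O(1/k)$ requires a warm-up lasting a constant fraction of the run. When $k$ is unknown, every deterministic schedule fails, but a vanishing weight decay restores the optimal rate.

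## 1 Introduction

A continual learner is trained on one task after another, and should end up performing well on all of them. Worst-case theory usually certifies this through an average over tasks. Yet a small average is compatible with a large loss on a few tasks. This matters most when those tasks are predictable, for instance when they are always the first ones learned.

For realizable linear regression under random orderings, the averages are now well understood. Levinstein et al. [1] obtained the optimal $O(1/k)$ rate for both the population loss and the seen-task loss, using a regularization strength that increases over time. They asked whether regularization is essential. Later work showed that, for these averages, it is not [2, 3].

We ask a finer question about the same schemes: *what is the final model's expected loss on the task seen at time $t$, and which schedule makes it small for every $t$?* Under this criterion regularization is essential, and its strength must decrease. Up to constants, our optimal schedule is that of [1] run backwards.

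**Summary of contributions.**

- We prove a lower bound on the loss at each position for every schedule of explicit or implicit regularization. We match it for slowly varying, non-increasing strengths, and for the schedule of [1].
- We separate the two directions polynomially. Increasing regularization is limited to $\Theta(k^{-2/3})$ at the worst position, while decreasing regularization attains $\Theta(1/k)$.
- We show that with a warm-up of length $W$, the optimal rate is $\Theta(\min\{k^{-2/3},(Wk)^{-1/2}\})$.
- We give a horizon-free $O(1/k)$ guarantee through weight decay, with a sharp threshold on the amount of decay.

**Table 1: Worst-case expected loss under random orderings with replacement.** Scaling terms and constants are omitted. The last two columns are proved here. The last column is tight, as is the previous one in the first five rows.

| Regularization | Average loss | Position $t<k$ | Worst position |
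|---|---|---|---|
| None | $1/k$ [2] | $1/t$ | $1$ |
| Fixed, $\lambda=\ln k-1$ | $\frac{\ln k}{k}$ [1] | $\frac{\ln k}{k}+\frac1{(t+\ln k)\ln k}$ | $1/\ln^2k$ |
| Increasing schedule of [1] | $1/k$ [1] | $1/t$ | $1$ |
| Best non-decreasing, $\lambda=k^{1/3}$ | $k^{-2/3}$ | $k^{-2/3}$ | $k^{-2/3}$ |
| **Decreasing, $\lambda_t=k/t$** | $1/k$ | $1/k$ | $1/k$ |
| **Weight decay $1/t$ only** | $1/k$ | $1/k$ | $1/k$ |

## 2 Setting: Per-task loss under explicit or implicit regularization

A collection consists of $M$ tasks $(X_m,y_m)$ in dimension $d$, with losses
$$\mathcal L(w;m)=\tfrac12\|X_mw-y_m\|^2,\qquad \mathcal L(w)=\tfrac1M\textstyle\sum_m\mathcal L(w;m).$$
It is *admissible* if $\max_m\|X_m\|=1$ and some $w_\star$ with $\|w_\star\|\le1$ solves all tasks. For a general radius $R$, multiply $\lambda_t$ and $1/\gamma_t$ below by $R^2$. The loss bounds then scale by $R^2\|w_\star\|^2$.

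Unless stated otherwise, $k\ge2$, the ordering $\tau_1,\dots,\tau_k$ is i.i.d. uniform on $[M]$, and schedules are deterministic but may depend on $k$. We study the two schemes of [1], started at $w_0=0$.

**Scheme 1 (Explicit regularization).** Set $w_t=\arg\min_w\{\mathcal L(w;\tau_t)+\frac{\lambda_t}2\|w-w_{t-1}\|^2\}$. The choice $\lambda_t=0$ denotes the unregularized limit, which projects onto the task's solution set.

**Scheme 2 (Finite step budget).** Obtain $w_t$ from $w_{t-1}$ by $N_t\ge1$ gradient steps of size $\gamma_t\in(0,1]$ on $\mathcal L(\cdot;\tau_t)$.

**Filters and plasticity.** Write $z_t=w_t-w_\star$ and $\Sigma_m=X_m^\top X_m$. As observed in [1], both schemes take the form
$$z_t=\big(I-g_t(\Sigma_{\tau_t})\big)z_{t-1},\qquad g_t(\sigma)=\frac{\sigma}{\sigma+\lambda_t}\quad\text{or}\quad g_t(\sigma)=1-(1-\gamma_t\sigma)^{N_t},$$
with $g_t(0)=0$. We call any map $g:[0,1]\to[0,1]$ a *filter*. Define the *plasticity* $\eta_t=g_t(1)\in(0,1]$, and let $S_t=\sum_{s\le t}\eta_s$. Stronger regularization means lower plasticity. Since $g_t$ is concave and non-decreasing,
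$$\eta_t\Sigma_m\preceq g_t(\Sigma_m)\preceq\eta_tI.\tag{1}$$

**Definition 1 (Forgetting curve).** For a given schedule, let
$$F_{k,t}=\sup\ \mathbb E\,\mathcal L(w_k;\tau_t),\qquad F_k^{\max}=\max_{t\le k}F_{k,t},$$
where the supremum is over all admissible collections.

The seen-task loss of [1] is the average of $\mathcal L(w_k;\tau_t)$ over $t$. Without regularization, $\mathcal L(w_k;\tau_t)$ equals the degradation of task $\tau_t$ since it was learned. In general, it bounds that degradation from above. The maximum has to stay outside the expectation, because no schedule makes $\mathbb E\max_t\mathcal L(w_k;\tau_t)$ vanish (Appendix A).

**Example 2 (The first task is forgotten).** Let $u,e_1,\dots,e_M$ be orthonormal, and take single-sample tasks $x_m=(u+e_m)/\sqrt2$ with $w_\star=u$. When $M\gg k^2$, the sampled tasks are distinct with high probability. The unregularized scheme then gives
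$$w_k=(1-2^{-k})u+\textstyle\sum_{t\le k}2^{-t}e_{\tau_t}.$$
The loss on an unseen task is $4^{-k-1}$, while the loss on the first task tends to $1/16$.

The learner fits the first task partly through its private feature. Later tasks correct the shared feature and leave the private weight untouched, so the prediction overshoots.

## 3 The forgetting curve reduces to the learning curve

In Example 2, the lasting damage to a task is proportional to the update made on it. Our first lemma gives the corresponding general bound. Write $\|v\|_A^2=v^\top Av$, and set
$$\bar A_t=\mathbb E_m\,g_t(\Sigma_m),\qquad\delta_t=\mathbb E\|z_{t-1}\|_{\bar A_t}^2 .$$
Thus $\delta_t$ is a surrogate for the population loss just before time $t$. Proofs for this section are in Appendix B.

**Lemma 3 (Reduction).** For every schedule and position, $\ \mathbb E\mathcal L(w_k;\tau_t)\le2\,\mathbb E\mathcal L(w_k)+2\eta_t\delta_t$.

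We therefore need sharp last-iterate bounds at every intermediate time. For a fixed filter, they follow from a theorem of Dereziński and Dong.

**Fact 4 ([2, Theorem 3.1]).** Let $B$ be a random symmetric matrix with $0\preceq B\preceq I$, and let $\Phi(Y)=\mathbb E[BYB]$. For all symmetric $Y$ and integers $j\ge0$, $\ \|(\Phi^j-\Phi^{j+1})(Y)\|\le3\|Y\|/(j+1)$.

Take $B=I-g(\Sigma_m)$ and $\bar A=\mathbb E_mg(\Sigma_m)$. Then $\bar A\preceq I-\Phi(I)$, and $\Phi$ preserves the semidefinite order. Hence, for i.i.d. copies $B_i$ and an independent vector $v$,
$$\mathbb E\|B_j\cdots B_1v\|_{\bar A}^2\le\frac{3\,\mathbb E\|v\|^2}{j+1}.\tag{2}$$

Under a schedule, the steps are not identically distributed, and their means need not commute. The next lemma handles this without a logarithmic loss. Call two filters *$\varepsilon$-close* if $|g-g'|\le\varepsilon\min\{g,g'\}$ pointwise.

**Lemma 5 (Last iterate under slowly varying filters).** Let $1\le n\le T$ and $K\ge0$. Suppose that $g_s$ is $\frac{K(T+1-s)}n$-close to a filter $g$ for all $T-n<s\le T$. Then, with $\bar A=\mathbb E_mg(\Sigma_m)$,
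$$\mathbb E\|z_T\|_{\bar A}^2\le\frac{12(K+1)^2}n.$$

**Proof idea.** We replace the last $1,3,7,\dots$ filters by $g$. Recent filters are close to $g$, so replacing them changes little. The effect of replacing older ones is damped by (2).

## 4 Rates for every position in random orderings

**A lower bound for every schedule.** Let $b_t=\eta_t\prod_{s=t+1}^k(1-\eta_s)$, and call position $t$ *ordinary* if $b_t\le\frac12$. Since $\sum_tb_t=1-\prod_s(1-\eta_s)\le1$, at most one position is not ordinary. This exception is unavoidable, as the unregularized scheme fits its last task exactly.

**Theorem 6 (Lower bound on the forgetting curve).** For every schedule of either scheme and every ordinary position $t$,
$$F_{k,t}\ge c\left(\frac1{1+S_k}+\frac{\eta_t^2}{1+S_t}\right),\qquad c=10^{-5}.$$
Single-sample tasks in dimension $2k+1$ suffice.

The first term requires much plasticity in total. The second penalizes plasticity that is spent before much has been learned.

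**A matching upper bound.** Call a schedule *$K$-regular* if $g_s$ and $g_t$ are $\frac{K(t-s)}t$-close whenever $t/2\le s\le t\le k$. Fixed schedules are $0$-regular.

**Theorem 7 (Upper bound on the forgetting curve).** For every $K$-regular schedule and every $t\le k$,
$$F_{k,t}\le36(K+2)^2\left(\frac1{1+k\eta_k}+\frac{\eta_t^2}{1+t\eta_t}\right).$$

The two bounds match whenever $S_t=O(t\eta_t)$ for all $t$. This includes every regular schedule with non-decreasing plasticity. Appendix C shows that the regularity assumption cannot be dropped.

### 4.1 Suboptimal rates under fixed or increasing regularization

**Corollary 8 (Curves of existing schedules).**

1. For a fixed strength with plasticity $\eta$ and any $t<k$, we have $F_{k,t}=\Theta\big(\frac1{1+k\eta}+\frac{\eta^2}{1+t\eta}\big)$. Without regularization, this is $\Theta(1/t)$.
2. For the schedule $\lambda_t=\frac{13}3\cdot\frac{k+1}{k-t+2}$ of [1] and any $t\le k$, we have $F_{k,t}=\Theta(1/t)$.

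By Theorem 7, the fixed choice $\lambda=k^{1/3}$ gives $F_k^{\max}=O(k^{-2/3})$. No way of increasing the strength does better.

**Theorem 9 (Barrier for increasing regularization).** Let $k\ge8$. Consider any rule that chooses the strength at time $t$ from $k$, the data of tasks $\tau_1,\dots,\tau_t$, and internal randomness, subject to $\eta_1\ge\dots\ge\eta_k$. Then some admissible collection has
$$\max_{t\le k}\mathbb E\mathcal L(w_k;\tau_t)\ge\frac{k^{-2/3}}{1600}.$$

**Remark (Diagonal EWC).** All samples in the proof have entries $\pm d^{-1/2}$. On them, the accumulated diagonal penalty $\lambda I+\mu\sum_{s<t}\operatorname{diag}(\Sigma_{\tau_s})$ is isotropic and non-decreasing. The barrier thus also holds for this form of EWC [4], anchored at $w_{t-1}$, for all $\lambda,\mu\ge0$.

### 4.2 Optimal rates via decreasing regularization

**Theorem 10 (Optimal rate at every position).** Use either of the following schedules.

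1. **Scheduled coefficient:** in Scheme 1, set $\lambda_t=k/t$.
2. **Scheduled budget:** in Scheme 2, set $(N_t,\gamma_t)=(t,1/k)$, or set $(N_t,\gamma_t)=(1,t/k)$.

Then, on every admissible collection,
$$\mathbb E\mathcal L(w_k)\le\frac{144}k\qquad\text{and}\qquad\mathbb E\mathcal L(w_k;\tau_t)\le\frac{576}k\quad\text{for all }t\le k.$$

By Theorem 6, every schedule has $F_{k,t}\ge c/(k+1)$ at all ordinary positions. A single schedule is therefore optimal at all of them at once, up to a constant. The last schedule above is plain SGD with a linear warm-up. We next show that a long, gradual warm-up is necessary.

**Theorem 11 (Length and shape of the warm-up).**

1. Let $1\le W\le k$. Among schedules whose plasticity reaches its maximum by time $W$,
$$\inf F_k^{\max}=\Theta\big(\min\{k^{-2/3},(Wk)^{-1/2}\}\big).$$
2. If $F_k^{\max}\le C/k$, then at every ordinary position,
$$\eta_t\le2\sqrt{\frac C{ck}}+\frac{Ct}{ck}.$$

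In particular, a warm-up shorter than $k^{1/3}$ does not improve the rate, and the optimal rate requires $W=\Omega(k)$.

### 4.3 Extension to unknown horizons

Suppose that an infinite schedule is fixed without knowing $k$. One of the first two positions is ordinary, so Theorem 6 gives $F_k^{\max}\ge\frac c3\min\{\eta_1,\eta_2\}^2$ for all $k$. Thus no horizon-free schedule drives the worst-position loss to zero.

A remedy is to let old updates fade. *Weight decay with exponent $\alpha\in(0,1]$* replaces $w_{t-1}$ by $(1-1/t)^\alpha w_{t-1}$ before task $\tau_t$ is learned.

**Theorem 12 (Horizon-free rates via weight decay).** Run either scheme with weight decay and a fixed strength of plasticity $\eta$.

1. For $\alpha=1$, under random orderings with or without replacement,
$$\mathbb E\mathcal L(w_k;\tau_t)\le\frac5{2\eta k}\quad\text{for all }t\le k.$$
2. For fixed $\alpha$ and $\eta$, we have $F_k^{\max}=\Theta(k^{-\min\{2\alpha,1\}})$ as $k\to\infty$.

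The optimal rate is therefore attained exactly when $\alpha\ge\frac12$.

## 5 Related work

**Random orderings.** Evron et al. [5, 6] developed the worst-case analysis of this model and its reduction to SGD. Levinstein et al. [1] obtained optimal average rates through regularization. Dereziński and Dong [2] and Schliserman and Koren [3] later obtained them without it. An $O(1/k)$ average over positions implies only an $O(1)$ bound at a given position, and Corollary 8 shows that this can be attained. To our knowledge, sharp position-wise rates have not been studied in this setting.

**Techniques.** Lemma 3 is the standard replace-one stability argument [7, 8], kept at one index. It is used in averaged form in [1]. The rare-task collection in Appendix A comes from the seen-task lower bound of [1]. Lemma 5 borrows the classical idea of freezing coefficients from regularity theory for differential equations. Coupled runs at dyadic time scales also appear in [3], for constant step sizes.

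**Warm-up and training position.** Warm-up is commonly explained through changing curvature [9, 10]. Closest to our mechanism, Topollai and Choromanska [11] show in a quadratic model that large steps leak error from sharp directions into flat ones, and that warm-up reduces this leakage. Bergsma et al. [12] measure and model a language model's final loss on each training batch, which is an empirical counterpart of our curve. Koren et al. [13] show that one-pass SGD can have a much larger training loss than population loss in convex Lipschitz problems.

**Weight decay.** For $\alpha=1$, our decay is Halpern's iteration [14], which is well known to average iterates when the map is linear. Shrinking weights between training stages was proposed by Ash and Adams [15] to improve generalization after warm starts. In Theorem 12, it protects earlier tasks.

## 6 Discussion

**Regularization strength scheduling.** High initial plasticity is natural when most of the learning still lies ahead. Our results identify its cost: the earliest tasks receive the largest updates, and can retain the resulting errors. Since averages cannot detect this effect, evaluations of continual learners may benefit from reporting the loss by position.

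**Overparameterization.** The effect requires high dimension. Without regularization, applying (2) to each standard basis vector gives $\mathbb E\mathcal L(w_k;\tau_t)\le\frac{3d}{2(k-t+1)}$. A constant loss on the first task thus needs $d=\Omega(k)$, matching the dimension in Theorem 6.

**Future work.** We have not determined the curve for every schedule, and Theorem 10 is proved only for sampling with replacement. It would also be interesting to find the optimal schedule under label noise, and for continual classification.

## A Proofs of lower bounds

Every task in this appendix is a single unit vector $x$. In both schemes, step $t$ then multiplies the error by $I-\eta_txx^\top$.

### A.1 Proof of Theorem 6

Take $w_\star=-u$ for a unit vector $u$, so that $z_0=u$. Let $H=\mathbb E_m\,x_mx_m^\top$. By independence,
$$\mu_m:=\mathbb E[x_m^\top z_k\mid\tau_t=m]=x_m^\top\prod_{s>t}(I-\eta_sH)\,(I-\eta_tx_mx_m^\top)\prod_{s<t}(I-\eta_sH)\,u.\tag{3}$$
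Jensen's inequality gives $F_{k,t}\ge\frac1{2M}\sum_m\mu_m^2$.

*The rare-task collection.* Let $v\perp u$ be a unit vector and $M=\lceil12(1+S_k)\rceil$. Take $M-1$ copies of $v$ and one rare task $x=(u+v)/\sqrt2$. If $H$ is replaced by $vv^\top$, the value of (3) for the rare task becomes
$$\frac{1-\eta_t/2-b_t/2}{\sqrt2}\ge\frac1{4\sqrt2}>\frac16,\tag{4}$$
because $t$ is ordinary. All factors are contractions and $\|H-vv^\top\|\le1/M$. The replacement therefore changes (3) by at most $S_k/M\le1/12$. Hence
$$F_{k,t}\ge\frac1{288M}\ge\frac1{3744(1+S_k)}.$$
Since $17\cdot3744<10^5$, this proves the theorem unless
$$\frac{\eta_t^2}{1+S_t}\ge\frac{16}{1+S_k}.\tag{5}$$

*The shared-feature collection.* Assume (5), and set $h=\frac1{2(1+S_t)}$. Take the $4k$ tasks $\sqrt h\,u\pm\sqrt{1-h}\,e_i$, where $u,e_1,\dots,e_{2k}$ are orthonormal. Then $Hu=hu$ and $He_i=\frac{1-h}{2k}e_i$. For every $m$, (3) reads
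$$\mu_m=q_0\sqrt h\,\big[q-\eta_t\big(hq+(1-h)q'\big)\big],\tag{6}$$
where
$$q_0=\prod_{s<t}(1-\eta_sh),\qquad q=\prod_{s>t}(1-\eta_sh),\qquad q'=\prod_{s>t}\Big(1-\eta_s\frac{1-h}{2k}\Big).$$
The inequality $\prod_i(1-a_i)\ge1-\sum_ia_i$ gives $q_0,q'\ge\frac12$. By (5),
$$q\le\frac1{1+h(S_k-S_t)}\le\frac{2(1+S_t)}{1+S_k}\le\frac{\eta_t}8.$$
Thus $-\mu_m\ge\frac{\sqrt h}2\big(\frac{\eta_t}4-\frac{\eta_t}8\big)$, and $F_{k,t}\ge\frac{\eta_t^2}{1024(1+S_t)}$. Together with (5), this proves the theorem. ∎

**The maximum inside the expectation.** Use the rare-task collection with $M=k$. With probability at least $(1-1/k)^k\ge\frac14$, the rare task appears exactly once, at an ordinary position. Its final residual is then given by (4). So $\mathbb E\max_t\mathcal L(w_k;\tau_t)\ge1/256$ for every schedule.

### A.2 Proof of Theorem 9

Let $n\ge k^2$ be a power of two, and let $\xi_1,\dots,\xi_n$ be the rows of an $n\times n$ Hadamard matrix. Define
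$$x_j^\pm=\frac{(\mathbf 1_n,\pm\xi_j)}{\sqrt{2n}},\qquad w_\star=\frac{(\mathbf 1_n,0)}{\sqrt n}.$$
All labels equal $y=1/\sqrt2$. Also $\langle x_j^+,x_j^-\rangle=0$, and $\langle x_i^+,x_j^+\rangle=\frac12$ for $i\ne j$. Put $\theta=k^{-1/3}\le\frac12$. Let $\pi_j$ be the probability that the rule chooses $\eta_1\ge\theta$ when its first task is $(x_j^+,y)$.

*Case 1: $\pi_j\ge\frac12$ for all $j$.* Use the collection $x_1^+,\dots,x_n^+$. Conditionally on $\tau_1$ and the internal randomness, all sampled tasks are distinct with probability at least $1-\binom k2/n\ge\frac12$. So with probability at least $\frac14$, they are distinct and $\eta_1\ge\theta$.

On this event, $w_k=\sum_s\omega_sx_{\tau_s}^+$, where $r_0=y$ and
$$\omega_s=\eta_sr_{s-1},\qquad r_s=y-\tfrac12\textstyle\sum_{i\le s}\omega_i=(1-\eta_s/2)\,r_{s-1}.$$
Both $\eta_s$ and $r_s$ are non-negative and non-increasing, hence so is $\omega_s$. Since $\sum_s\omega_s\le2y$, we get $\omega_k\le2y/k\le\theta y/2$. Meanwhile $\omega_1\ge\theta y$.

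The final residual at position $t$ is $r_k-\omega_t/2$. The residuals at positions $1$ and $k$ thus differ by at least $\theta y/4$, so their losses sum to at least $\theta^2/128$. One of these two positions has expected loss at least $\theta^2/1024$.

*Case 2: $\pi_j<\frac12$ for some $j$.* Use $M-1$ copies of $x_j^+$ and one rare task $x_j^-$, where $M=\lceil4k\theta\rceil\in[16,5k\theta]$. The following events are independent:

- The first task is $x_j^+$ and $\eta_1<\theta$. This has probability at least $15/32$.
- At most $2k/M$ of the tasks $\tau_2,\dots,\tau_{k-1}$ are rare. By Markov's inequality, this has probability at least $1/2$.
- The last task is rare. This has probability $1/M$.

On their intersection, all $\eta_s<\theta$. By orthogonality, the final residual of the rare task is
$$y\prod_{s:\ \tau_s\text{ rare}}(1-\eta_s)\ge y(1-\theta)\Big(1-\frac{2k\theta}M\Big)\ge\frac y4.$$
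Therefore $\mathbb E\mathcal L(w_k;\tau_k)\ge\frac1{5M}\cdot\frac1{64}\ge\frac{k^{-2/3}}{1600}$. ∎

## B Proofs of the reduction and the last-iterate bound

### B.1 Proof of Lemma 3

Replace $\tau_t$ by an independent copy $\tau_t'$, and let $z_k'$ be the resulting final error. Write $A=g_t(\Sigma_{\tau_t})$ and $A'=g_t(\Sigma_{\tau_t'})$. Later steps are contractions, so $\|z_k-z_k'\|\le\|(A-A')z_{t-1}\|$.

Given $z_{t-1}$, the vectors $Az_{t-1}$ and $A'z_{t-1}$ are i.i.d. Since $A^2\preceq\eta_tA$,
$$\mathbb E\|z_k-z_k'\|^2\le2\,\mathbb E\|Az_{t-1}\|^2\le2\eta_t\delta_t.$$
Moreover, $\mathcal L(w_k;\tau_t)\le\|X_{\tau_t}z_k'\|^2+\|z_k-z_k'\|^2$. The first term has mean $2\,\mathbb E\mathcal L(w_k)$, because $z_k'$ is independent of $\tau_t$ and is distributed as $z_k$. ∎

### B.2 Proof of Lemma 5

We first compare two runs on the same, arbitrary ordering.

**Lemma 13.** Suppose that $g_s$ is $\varepsilon$-close to $g$ for $s_0<s\le s_1$. Let $\zeta_{s_0}=z_{s_0}$ and $\zeta_s=(I-g(\Sigma_{\tau_s}))\zeta_{s-1}$. Then
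$$\|z_{s_1}-\zeta_{s_1}\|^2\le\varepsilon^2\big(\|z_{s_0}\|^2-\|z_{s_1}\|^2\big).$$

*Proof.* Fix $s$ and one vector of an orthonormal eigenbasis of $\Sigma_{\tau_s}$, with eigenvalue $\sigma$. Put $a=g(\sigma)$ and $a_s=g_s(\sigma)$. Let $z$ and $e$ be the corresponding coordinates of $z_{s-1}$ and $z_{s-1}-\zeta_{s-1}$. After the step, they become
$$z'=(1-a_s)z,\qquad e'=(1-a)e+(a-a_s)z.$$
If $a>0$, convexity of the square and closeness give
$$e'^2\le(1-a)e^2+\frac{(a-a_s)^2}az^2\le e^2+\varepsilon^2a_sz^2\le e^2+\varepsilon^2(z^2-z'^2).$$
If $a=0$, then $a_s=0$ and the same conclusion holds. Sum over the eigenbasis, and then over $s$. ∎

We now prove Lemma 5. For a random vector $v$, define the seminorm $\mathcal N(v)=(\mathbb E\|v\|_{\bar A}^2)^{1/2}$. Let $J$ be the largest integer with $2^J-1\le n$, so that $2^J>n/2$.

For $0\le i\le J$, let $T_i=T+1-2^i$. Define $v_i$ by starting from $z_{T_i}$ and using the filter $g$ on the remaining $2^i-1$ tasks $\tau_{T_i+1},\dots,\tau_T$. Then $v_0=z_T$, and (2) gives
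$$\mathcal N(v_J)\le\sqrt{3/2^J}\le\sqrt{6/n}.$$

For $i<J$, set $\Delta_i=\mathbb E\|z_{T_{i+1}}\|^2-\mathbb E\|z_{T_i}\|^2$. These numbers are non-negative and sum to at most $1$. Apply Lemma 13 on $(T_{i+1},T_i]$ with $\varepsilon=K2^{i+1}/n$.

By linearity, $v_i-v_{i+1}$ results from applying the last $2^i-1$ steps, with filter $g$, to $z_{T_i}-\zeta_{T_i}$. That vector is independent of those steps. Hence (2) gives
$$\mathcal N(v_i-v_{i+1})\le\sqrt{\frac3{2^i}}\cdot\frac{K2^{i+1}}n\sqrt{\Delta_i}=\frac{2\sqrt3K}n\sqrt{2^i\Delta_i}.$$
By Cauchy–Schwarz, $\sum_{i<J}\sqrt{2^i\Delta_i}\le\sqrt{2^J-1}\le\sqrt n$. The triangle inequality yields $\mathcal N(z_T)\le(\sqrt2+2K)\sqrt{3/n}$, which implies the claim. ∎

## C Proofs for scheduled regularization strength

We use the following criterion for closeness. Changing one of $\lambda$, $N$ or $\gamma$ by a factor of at most $1+\varepsilon$ produces an $\varepsilon$-close filter. For $\lambda$, this is immediate from $g(\sigma)=\sigma/(\sigma+\lambda)$. For $N$ and $\gamma$, it holds because $1-(1-\gamma\sigma)^N$ is concave and non-decreasing in each of them, and vanishes at zero.

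### C.1 Proof of Theorem 7

Set $C_K=9(K+2)^2$. For $t\ge2$, apply Lemma 5 with $T=t-1$, $g=g_t$, $n=\lfloor t/2\rfloor\ge t/3$, and constant $K/2$. Apply it again with $T=k$, $g=g_k$ and $n=\lfloor k/2\rfloor$. Using (1) and $\delta_1\le1$, we obtain
$$\delta_t\le\frac{C_K}t,\qquad2\,\mathbb E\mathcal L(w_k)\le\frac{\mathbb E\|z_k\|_{\bar A_k}^2}{\eta_k}\le\frac{C_K}{k\eta_k}.\tag{7}$$
We also have $\delta_t\le\eta_t$ and $2\mathcal L(w_k)\le1$. The theorem follows from Lemma 3 and the inequality $\min\{1,1/x\}\le2/(1+x)$. ∎

**Regularity cannot be dropped.** Take $\lambda_s=1$ for $s<k$ and $\lambda_k=0$. Use the two tasks $v$ and $\epsilon(u+v)/\sqrt2$, with $u,v$ orthonormal and $z_0=u$. As $\epsilon\to0$, we have $z_{k-1}\to u$. For $t<k$, with probability $\frac14$ task $\tau_t$ is $v$ and task $\tau_k$ is the other one. In that case $z_k\to(u-v)/2$. Hence $F_{k,t}\ge1/32$ for every $t<k$.

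### C.2 Proof of Corollary 8

For a fixed strength, $S_t=t\eta$, and $b_t\le\eta(1-\eta)\le\frac14$ for $t<k$. Part 1 follows from Theorems 6 and 7.

For part 2, all $\eta_t\le3/16$, so all positions are ordinary. If $t\le k/2$, then $\eta_t\ge3/29$, and the second term of Theorem 6 is $\Omega(1/t)$. If $t>k/2$, the first term is $\Omega(1/t)$.

For the upper bound, let $t\ge2$ and $n=\min\{t-1,k-t+2\}$. Since $\lambda_t/\lambda_s=1+\frac{t-s}{k-t+2}$, Lemma 5 applies with $T=t-1$, $g=g_t$ and $K=1$. It gives $\delta_t\le48/n$. As $\eta_t\le\frac{k-t+2}{k+1}$, we get $\eta_t\delta_t\le96/t$, which also holds for $t=1$. The main theorem of [1] states that $\mathbb E\mathcal L(w_k)\le20/(k+1)$ for this schedule. Lemma 3 completes the proof. ∎

### C.3 Proof of Theorem 10

For $t/2\le s\le t$, the scheduled parameter changes by the factor $t/s\le1+2(t-s)/t$. All three schedules are thus $2$-regular, and (7) holds with $C_K=144$. Each satisfies $\eta_t\le t/k$ and $\eta_k\ge\frac12$. Hence $\mathbb E\mathcal L(w_k)\le144/k$ and $\eta_t\delta_t\le144/k$. Now apply Lemma 3. ∎

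### C.4 Proof of Theorem 11

*Part 1, lower bound.* Let $t_0\le W$ attain the maximal plasticity $\eta$. If $t_0$ is not ordinary, then $e^{-(S_k-S_{t_0})}\ge b_{t_0}>\frac12$, so $S_k\le W+1$. Any other position then has $F_{k,t}\ge c/(W+2)\ge c/(3\sqrt{Wk})$.

If $t_0$ is ordinary, Theorem 6 gives
$$F_k^{\max}\ge c\Big(\frac1{1+k\eta}+\frac{\eta^2}{1+W\eta}\Big).$$
For $k\eta\le1$, this is at least $c/2$. Otherwise it is at least $\frac c2\big(\frac1{k\eta}+\min\{\eta^2,\frac\eta W\}\big)$. Finally, $\frac1{k\eta}+\eta^2\ge k^{-2/3}$ and $\frac1{k\eta}+\frac\eta W\ge(Wk)^{-1/2}$.

*Part 1, upper bound.* The fixed choice $\lambda=k^{1/3}$ attains $O(k^{-2/3})$. For the other rate, take $\lambda_t=\sqrt{k/W}\max\{W/t,1\}$. This schedule is $2$-regular, with $\eta_k\ge\frac12\sqrt{W/k}$ and $\eta_t/t\le(Wk)^{-1/2}$. Theorem 7 gives $F_k^{\max}=O((Wk)^{-1/2})$. In Scheme 2, the choices $N_t=1$ and $\gamma_t=1/\lambda_t$ give the same rates.

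*Part 2.* Put $\beta=C/(ck)$. At ordinary positions, Theorem 6 gives $\eta_t\le\sqrt{\beta(1+S_t)}$. We also have
$$\sqrt{1+S_t}-\sqrt{1+S_{t-1}}\le\frac{\eta_t}{\sqrt{1+S_t}}.$$
The right side is at most $\sqrt\beta$ at ordinary positions, and at most $1$ at the possible exception. Summing gives $\sqrt{1+S_t}\le2+t\sqrt\beta$. Thus $\eta_t\le2\sqrt\beta+\beta t$ at every ordinary position. ∎

## D Proof of Theorem 12

Let $g$ be the fixed filter, $A_t=g(\Sigma_{\tau_t})$, and $P_t=I-A_t$. Let $\tilde z_t$ be the error after the decay that precedes task $\tau_t$. Then $z_t=P_t\tilde z_t$ and
$$t^\alpha\tilde z_t=(t-1)^\alpha z_{t-1}+\big(t^\alpha-(t-1)^\alpha\big)z_0.$$
Unrolling, with empty products equal to $I$, gives
$$\tilde z_t=\sum_{j=1}^tp_{j,t}\,P_{t-1}\cdots P_jz_0,\qquad z_t=\sum_{j=1}^tp_{j,t}\,P_t\cdots P_jz_0,\qquad p_{j,t}=\frac{j^\alpha-(j-1)^\alpha}{t^\alpha}.\tag{8}$$
The weights sum to one. They satisfy $p_{j,t}\le1/j$, since $(1-1/j)^\alpha\ge1-1/j$.

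*Part 1.* For $0\le i<k$, let $\varphi_i=\mathbb E\|A_{i+1}^{1/2}P_i\cdots P_1z_0\|^2$. Since $A_s\preceq I-P_s^2$, telescoping gives $\sum_i\varphi_i\le1$. With or without replacement, the ordering is exchangeable. So $\varphi_i$ is unchanged if $1,\dots,i+1$ are replaced by any distinct indices in $[k]$.

For $j>t$, (1) therefore gives
$$\mathbb E\|X_{\tau_t}P_k\cdots P_jz_0\|^2\le\varphi_{k-j+1}/\eta.$$
For $j\le t$, expand $P_t=I-A_t$. The first resulting product has $k-j$ factors and omits index $t$. The second resulting vector has norm at most $\|A_tP_{t-1}\cdots P_jz_0\|$. Thus
$$\mathbb E\|X_{\tau_t}P_k\cdots P_jz_0\|^2\le2\varphi_{k-j}/\eta+2\eta\,\varphi_{t-j}.$$
The sum over all $j$ is at most $3/\eta+2\eta\le5/\eta$. Here $p_{j,k}=1/k$, so convexity in (8) gives $\mathbb E\mathcal L(w_k;\tau_t)\le5/(2\eta k)$.

*Part 2, upper bound.* Use the seminorm $\mathcal N$ of Appendix B.2. Apply (2) to each term in (8), and split the sum at $j=t/2$. Both $\mathcal N(\tilde z_t)$ and $\mathcal N(z_t)$ are at most
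$$\sqrt3\sum_{j\le t}\frac{p_{j,t}}{\sqrt{t-j+1}}\le\sqrt3\Big(\sqrt{\frac2t}+\frac2t\cdot2\sqrt t\Big)\le\sqrt{\frac{108}t}.$$
Now repeat the proof of Lemma 3, with $\tilde z_t$ in place of $z_{t-1}$. The decay contracts the difference between the two runs by a further factor $(t/k)^\alpha$. Therefore
$$F_{k,t}\le\frac{108}{\eta k}+\frac{216\,\eta}t\Big(\frac tk\Big)^{2\alpha}=O\big(k^{-\min\{2\alpha,1\}}\big).$$

*Part 2, lower bound.* First use the rare-task collection with $M=k$. With probability at least $1/(ek)$, the rare task $x$ appears only at time $1$. Then (8) gives
$$z_k=u-\tfrac\eta2k^{-\alpha}\big(u+(1-\eta)^{k-1}v\big),\qquad x^\top z_k\ge\frac3{8\sqrt2}.$$
Hence $F_{k,1}=\Omega(1/k)$.

For $\alpha<\frac12$, use the shared-feature collection with $h=\frac12$ and $t=1$. By (6) and (8), the conditional mean residual satisfies
$$\sqrt2\,\mu_m=k^{-\alpha}\Big(q-\frac\eta2(q+q')\Big)+\sum_{j=2}^kp_{j,k}\Big(1-\frac\eta2\Big)^{k-j+1},$$
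where $q=(1-\eta/2)^{k-1}$ and $q'\ge\frac12$. Splitting at $j=k/2$ bounds the last sum by $(1-\eta/2)^{k/2}+4/(\eta k)$. So $-\sqrt2\,\mu_m\ge\frac\eta4k^{-\alpha}-O(1/k)$, and Jensen's inequality gives $F_{k,1}=\Omega(k^{-2\alpha})$. ∎
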